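# Kinetic Langevin Monte Carlo on Lie groups with two noise directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Tao sample on a compact Lie group by putting friction and noise on every coordinate of the trivialized momentum. We ask how many coordinates need them. In Euclidean space, all of them do. On a compact connected Lie group of any dimension, two are enough: friction and noise on a subspace $V$ of the Lie algebra give the correct limit for every smooth potential if and only if $\exp V$ generates a dense subgroup. When $V$ generates the Lie algebra, the total variation error is at most $Ce^{-c\sqrt t}$, and the exponent $1/2$ is optimal for every such proper subspace. A relativistic kinetic energy in the unforced coordinates restores exponential convergence, both for the continuous dynamics and for an unbiased, structure-preserving sampler with any step size. The potential need not be convex, nondegenerate or generic.

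## 1 Introduction

Kinetic Langevin dynamics samples a distribution by attaching a momentum to the position and exposing the momentum to friction and noise. The position feels the noise only indirectly, yet quantitative rates are known in Euclidean space (Eberle et al., 2019; Cao et al., 2023) and on manifolds (Eberle and Lörler, 2024; Ye et al., 2026). These results force every momentum coordinate.

In Euclidean space, a general-purpose sampler cannot simply leave a coordinate unforced. If the potential separates into a function of that coordinate and a function of the others, the energy of that coordinate is conserved. Known results on partial forcing therefore rely on structural assumptions about the potential, as in chains of rotors (Cuneo et al., 2015). Appendix A discusses this literature.

Kong and Tao (2024) built kinetic Langevin Monte Carlo on Lie groups using left trivialization, which places the momentum in one fixed vector space. It then makes sense to force only a fixed subspace. On $\mathsf{SO}(n)$ their dynamics uses $n(n-1)/2$ Brownian motions, which raises a question:

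> *Which subspaces suffice for every potential, and how much of the convergence rate survives?*

One might expect the Euclidean answer, because their choice of metric removes the quadratic term that would pass noise from one momentum coordinate to another. We show that compactness and the group structure change the answer.

### 1.1 A brief summary of main results

We make three contributions.

1. We characterize the subspaces that work for all potentials. Their least dimension is one for tori and two for every other compact connected Lie group.
2. For subspaces that generate the Lie algebra, we find the optimal stretched-exponential rate. Its exponent depends on neither the group nor the number of unforced coordinates.
3. We give an exponentially convergent sampler with no discretization bias. On a semisimple group it draws two Gaussian variables and one uniform variable per iteration.

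Let $\mu\propto e^{-U}\mathrm dg$ be the target and $DU$ the left-trivialized gradient. Split the momentum as $y+z$ with $y\in V$ and $z\perp V$, and split $DU=D_VU+D_\perp U$ in the same way. For $p\in[1,2]$ set
$$K(z)=\tfrac1p(1+|z|^2)^{p/2},\qquad v(z)=\nabla K(z).$$
With $B$ a Brownian motion in $V$ and $\gamma>0$, the dynamics is
$$\begin{cases}\dot g=g\,(y+v(z)),\\ \mathrm dy=-D_VU(g)\,\mathrm dt-\gamma y\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t,\\ \dot z=-D_\perp U(g).\end{cases}\tag{1}$$
For $p=2$ this is the dynamics of Kong and Tao with friction and noise deleted outside $V$. The case $p=1$ is relativistic. The Gibbs distribution
$$\nu_*\propto e^{-H},\qquad H=U(g)+\tfrac12|y|^2+K(z),$$
is invariant and has $g$-marginal $\mu$.

> **Algorithm 1** (partially forced sampler, $p=1$). Fix $h,\gamma>0$. From $x=(g,y,z)$, repeat:
> 1. Replace $y$ by $e^{-\gamma h}y+\mathcal N(0,(1-e^{-2\gamma h})I_V)$.
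> 2. Compute $x''=(g'',y'',z'')$ from
> $$y'+z'=y+z-\tfrac h2DU(g),\quad g''=g\exp\big(h(y'+v(z'))\big),\quad y''+z''=y'+z'-\tfrac h2DU(g'').$$
> 3. Move to $x''$ with probability $\min\{1,e^{H(x)-H(x'')}\}$, and to $(g,-y,-z)$ otherwise.

**Theorem 1 (Continuous time, informal version).** *Suppose $V$ generates the Lie algebra. For every smooth $U$, the law of (1) converges to $\nu_*$ in total variation at rate $\exp(-ct^{p/(3p-2)})$. If $V$ is a proper subspace, this exponent is optimal. See Theorems 8 and 9.*

**Theorem 2 (Discrete time, informal version).** *Under the same assumption, Algorithm 1 converges exponentially to $\nu_*$ in $\chi^2$, for every smooth $U$ and every step size. See Theorem 12.*

The constants in these theorems depend on the group, $V$, $U$ and the parameters, and we do not make them explicit. We do not claim that less noise gives faster mixing.

## 2 Preliminaries

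### 2.1 Lie group and noise directions

Let $\mathsf G$ be a compact connected Lie group with identity $e$, Haar probability measure $\mathrm dg$ and Lie algebra $\mathfrak g$. Fix an $\mathrm{Ad}$-invariant inner product on $\mathfrak g$. An element $X\in\mathfrak g$ acts on functions by
$$Xf(g)=\tfrac{\mathrm d}{\mathrm ds}f(g\exp sX)\big|_{s=0}=\langle X,Df(g)\rangle .$$

Let $E_1,\dots,E_r$ be an orthonormal basis of $V$. By the Chow–Rashevskii theorem, the finite products of elements $\exp(sE_i)$ form the connected subgroup whose Lie algebra is generated by $V$. We call $V$ **generating** if this subgroup is $\mathsf G$, and **topologically generating** if it is dense.

**Lemma 3.** *There is a topologically generating $V$ with $\dim V\le2$. If $\mathsf G$ is semisimple, it can be chosen generating. Dimension one is possible exactly when $\mathsf G$ is a torus.*

### 2.2 The potential and the phase space

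Our only standing assumption on the potential is $U\in C^\infty(\mathsf G)$. Define
$$Z=\operatorname{span}\{D_\perp U(g):g\in\mathsf G\}.$$
This is all of $V^\perp$ unless $XU\equiv0$ for some nonzero $X\perp V$. The momentum along such a symmetry never changes. We set it to zero, as does the zero initial momentum used by Kong and Tao. The phase space, on which $\nu_*$ is defined, is thus
$$\mathcal X=\mathsf G\times V\times Z .$$

The function $bU$ has Haar mean zero for every $b\in\mathfrak g$. The definition of $Z$ therefore gives
$$b\in Z\setminus\{0\}\ \Longrightarrow\ bU\text{ takes both signs.}\tag{2}$$

### 2.3 The generator

We write $\|\cdot\|$ and $\operatorname{Var}$ for the norm and variance in $L^2(\nu_*)$, and $\Pi$ for the Gaussian average over $y$. Put $\partial_i=\partial/\partial y_i$ and $\partial_i^*=-\partial_i+y_i$. The generator of (1) is
$$\mathcal L=T-\gamma\sum_i\partial_i^*\partial_i,\qquad T=\langle y+v(z),D\rangle-\langle D_VU,\nabla_y\rangle-\langle D_\perp U,\nabla_z\rangle .$$
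The vector field $T$ preserves volume and $H$, so it is antisymmetric in $L^2(\nu_*)$.

Let $P_t$ be the semigroup and $\nu_t$ the law at time $t$. Let $\mathcal C$ be the class of smooth functions that are bounded together with all their derivatives. Appendix B.1 shows that $P_t$ preserves $\mathcal C$ and that, for $u\in\mathcal C$,
$$\|u\|^2-\|P_tu\|^2=2\gamma\int_0^t\|\nabla_yP_su\|^2\,\mathrm ds.\tag{3}$$
The same holds for the adjoint $P_t^*$, which evolves densities with respect to $\nu_*$. Constants $c,C>0$ may change from line to line.

## 3 Noise directions that give the correct distribution

Let $E_i^*f=-E_if+(E_iU)f$ be the adjoint of $E_i$ in $L^2(\mu)$. For smooth $f=\sum_if_iE_i:\mathsf G\to V$, direct differentiation gives
$$\sum_iE_i^*f_i=-\mathcal L\langle y,f\rangle+\sum_i\partial_i^*(Tf_i-\gamma f_i).\tag{4}$$
Under $\nu_t$, the first term on the right is a time derivative and the second is controlled by (3). So the noise equilibrates every observable of the form on the left. The next lemma says when there are enough of them.

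**Lemma 4.** *If $V$ is topologically generating, the functions $\sum_iE_i^*f_i$ with $f_i\in C^\infty(\mathsf G)$ are uniformly dense in $\{\phi\in C(\mathsf G):\mu(\phi)=0\}$.*

**Theorem 5 (Characterization).** *Fix $p\in[1,2]$ and $\gamma>0$. The following are equivalent.*

1. *$V$ is topologically generating.*
2. *For every smooth $U$ and every $\nu_0\ll\nu_*$, we have $W_2(\operatorname{Law}(g_t),\mu)\to0$.*

## 4 Convergence of the dynamics in continuous time

We treat bounded and large momenta separately, and then combine the two estimates using (3).

### 4.1 Mixing at bounded momentum

Hörmander's condition can fail for a smooth potential, for instance where $U$ is locally constant. Compact sets nevertheless satisfy a minorization condition.

**Lemma 6.** *Let $V$ be generating and $S\subset\mathcal X$ compact. There are $t_0,\delta>0$ and a probability measure $\varphi$ such that $P_{t_0}(x,\cdot)\ge\delta\varphi$ for all $x\in S$.*

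### 4.2 Design of a multiplier at large momentum

Write $v(z)=\omega b$, where
$$\omega=(1+|z|^2)^{(p-1)/2},\qquad b=z/\sqrt{1+|z|^2}.$$
For $p>1$ and large $z$, the position rotates rapidly in direction $b$, and the exchange of energy with the forced coordinates can be very weak. Averaging over this rotation would require an analysis of its resonances, which become more complicated as the rank of $\mathsf G$ grows.

We use a different mechanism. The noise pushes the conditional law of $g$ toward $\mu$, but rotation in direction $b$ does not preserve $\mu$. Integration by parts and (2) quantify the mismatch:
$$\mu\big(b(bU)\big)=\mu\big((bU)^2\big)\ge q|b|^2\qquad\text{for some }q>0.\tag{5}$$
Lemma 4 turns this positive average into a pointwise positive quantity, up to terms $E_i^*f_i$ that the noise controls. No resonance enters the resulting estimate.

**Lemma 7.** *Let $V$ be topologically generating. There are a compact set $S$ and a function $\Psi\in\mathcal C$ with $|\Psi|\le C/\omega$ such that, for all $u\in\mathcal C$,*
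$$\|u/\omega\|^2\le C\|\nabla_yu\|^2+C\|u\mathbf 1_S\|^2-2\nu_*(\Psi u\,\mathcal Lu).\tag{6}$$

### 4.3 Error bound for the dynamics

**Theorem 8.** *Let $V$ be generating, $U$ smooth, $p\in[1,2]$ and $\alpha=p/(3p-2)$. There are $C,c>0$ such that the following hold for all $t\ge0$.*

1. *For every $\nu_0$,*
$$\operatorname{TV}(\nu_t,\nu_*)\le C\sqrt{\chi^2(\nu_0\|\nu_*)}\;e^{-ct^\alpha}.$$
2. *If $p=1$, then $\chi^2(\nu_t\|\nu_*)\le Ce^{-ct}\chi^2(\nu_0\|\nu_*)$.*
3. *If $U$ is real analytic, then $\operatorname{TV}(P_t(x,\cdot),\nu_*)\le C_xe^{-ct^\alpha}$ for every $x\in\mathcal X$, with $C_x<\infty$.*

These bounds control the position in $W_2$, since $W_2^2(\operatorname{Law}(g_t),\mu)\le\operatorname{diam}(\mathsf G)^2\operatorname{TV}(\nu_t,\nu_*)$.

### 4.4 Optimality of the exponent

A rapidly spinning body keeps its axis for a time of order $\omega^2$. This gyroscopic effect can hold the position in a region where the force vanishes, and it matches the weight in (6).

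**Theorem 9.** *Let $V\ne\mathfrak g$ be generating and $p\in[1,2]$. There is a smooth $U$ with $Z=V^\perp$ such that, for every $t\ge1$, some initial law $\nu_0\le2\nu_*$ satisfies*
$$\operatorname{TV}(\nu_t,\nu_*)\ge e^{-Ct^\alpha}.$$

With Gaussian momentum, exponential convergence for all potentials therefore requires every direction to be forced.

## 5 Convergence of the sampler in discrete time

Throughout this section $p=1$. Algorithm 1 is the generalized Monte Carlo scheme of Horowitz (1991), with refreshment restricted to $V$. Its leapfrog map preserves volume and is inverted by conjugation with the momentum flip. The chain therefore preserves $\nu_*$ exactly, and every iterate lies on the group.

The analysis reduces to two random walks. The first describes the position update.

**Lemma 10.** *Let $V$ be generating. For $w\in\mathfrak g$ define $\mathsf R_wf(g)=\mathbb Ef(g\exp(h(y+w)))$, where $y\sim\mathcal N(0,I_V/2)$. On mean-zero functions in $L^2(\mathrm dg)$,*
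$$\sup_{|w|\le1}\|\mathsf R_w\|<1 .$$

The second describes the kicks received by the unforced momentum. Let $\kappa\propto e^{-K(z)}\mathrm dz$ on $Z$, and put $s(g)=\frac h2D_\perp U(g)$.

**Lemma 11.** *For all $\phi,\phi'\in L^2(\kappa)$,*
$$\operatorname{Var}_\kappa(\phi)\le C\iint|\phi(z+2s(g))-\phi'(z)|^2\,\mathrm dg\,\kappa(\mathrm dz).$$

**Theorem 12.** *Let $V$ be generating, $U$ smooth and $h,\gamma>0$. There are $C,c>0$ such that the law $\tilde\nu_k$ after $k$ iterations of Algorithm 1 satisfies*
$$\chi^2(\tilde\nu_k\|\nu_*)\le Ce^{-ck}\chi^2(\tilde\nu_0\|\nu_*).$$

For example, the initial divergence is finite if $g_0$ is Haar distributed and $y_0,z_0$ are independent standard Gaussians in $V$ and $Z$.

## 6 An example on $\mathsf{SO}(n)$

For $n\ge3$, let $L_{ij}=e_ie_j^\top-e_je_i^\top$ and $N_j=\sum_{i=j}^{n-1}L_{i,i+1}$. Take
$$V=\operatorname{span}\{L_{12},N_2\}.$$
This subspace is generating, by induction from
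$$[L_{j-1,j},N_j]=L_{j-1,j+1},\qquad[L_{j,j-1},L_{j-1,j+1}]=L_{j,j+1},\qquad N_{j+1}=N_j-L_{j,j+1}.$$
Kong and Tao test their method on $U(g)=-10g_{11}^2$ on $\mathsf{SO}(10)$, with 45 noise coordinates. This potential is analytic. By Theorem 8, the dynamics forced in these two directions converges from any initial matrix with zero momentum.

## References

- A. Arnaudon, A. Barp, S. Takao (2019). Irreversible Langevin MCMC on Lie groups. arXiv:1903.08939.
- S. Bobkov (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
- N. Bou-Rabee, H. Owhadi (2007). Ergodicity of Langevin processes with degenerate diffusion in momentums. arXiv:0710.4259.
- Y. Cao, J. Lu, L. Wang (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247.
- N. Cuneo, J.-P. Eckmann (2016). Non-equilibrium steady states for chains of four rotors. arXiv:1504.04964.
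- N. Cuneo, J.-P. Eckmann, C. Poquet (2015). Non-equilibrium steady state and subgeometric ergodicity for a chain of three coupled rotors. arXiv:1411.0400.
- N. Cuneo, C. Poquet (2017). On the relaxation rate of short chains of rotors interacting with Langevin thermostats. arXiv:1604.03408.
- J. Dolbeault, C. Mouhot, C. Schmeiser (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367.
- M. Donsker, S. R. S. Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.
- A. Eberle, A. Guillin, R. Zimmer (2019). Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.* 47.
- A. Eberle, F. Lörler (2024). Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.
- M. Hairer, J. Mattingly (2009). Slow energy dissipation in anharmonic oscillator chains. arXiv:0712.3884.
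- L. Hörmander (1967). Hypoelliptic second order differential equations. *Acta Math.* 119.
- A. Horowitz (1991). A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268.
- W. Hu, V. Šverák (2015). Dynamics of geodesic flows with random forcing on Lie groups with left-invariant metrics. arXiv:1510.05279.
- L. Kong, M. Tao (2024). Convergence of kinetic Langevin Monte Carlo on Lie groups. *COLT*. arXiv:2403.12012.
- M. Kuranishi (1951). On everywhere dense imbedding of free groups in Lie groups. *Nagoya Math. J.* 2.
- X. Lu, V. Perrone, L. Hasenclever, Y. W. Teh, S. Vollmer (2017). Relativistic Monte Carlo. *AISTATS*.
- M. Röckner, F.-Y. Wang (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185.
- G. Stoltz, Z. Trstanova (2018). Langevin dynamics with general kinetic energies. arXiv:1609.02891.
- M. Tropper (1977). Ergodic and quasideterministic properties of finite-dimensional stochastic systems. *J. Stat. Phys.* 17.
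- X. Ye, Y. Wang, Z. Zhang (2026). Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds. arXiv:2611.40263.

## Appendix A. More discussion on related works

**Degenerate noise on Lie groups.** Arnaudon et al. (2019) constructed Gibbs-preserving diffusions on Lie groups. The closest work on few noise directions is Hu and Šverák (2015), who take $U=0$ and keep friction on every coordinate. They show that Hörmander's condition holds exactly when the quadratic Euler–Arnold term spreads the forced directions over $\mathfrak g$. That term vanishes for a bi-invariant metric. In (1), noise reaches $z$ through the position instead, and $z$ has no friction.

**Partial friction and noise.** Ergodicity under bracket conditions on the Hamiltonian goes back at least to Tropper (1977). Bou-Rabee and Owhadi (2007) prove mixing, without a rate, for a sliding disk with one forced and one unforced momentum. Hairer and Mattingly (2009) show that fast oscillations obstruct the dissipation of energy. Cuneo et al. (2015) and Cuneo and Eckmann (2016) obtain stretched-exponential rates for chains of three and four rotors by averaging, and Cuneo and Poquet (2017) prove lower bounds for short chains.

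Those rotor results allow unequal bath temperatures, whereas our method uses the known Gibbs measure. In return, it covers every smooth potential and any number of unforced coordinates with one optimal exponent.

**Borrowed techniques.** Lemma 6 follows the controllability and submersion strategy used by Bou-Rabee and Owhadi. Lemma 7 is a positive-commutator estimate of Morawetz type, related to the modified norms of Dolbeault et al. (2015). The passage to a stretched exponential is the weak Poincaré argument of Röckner and Wang (2001). The survival bound in Appendix C.4 is of Donsker–Varadhan (1975) type. Non-quadratic kinetic energies were used in sampling by Lu et al. (2017) and Stoltz and Trstanova (2018).

## Appendix B. More details about Sections 2 and 3

### B.1 Regularity of the semigroup

For a continuous path $B$, subtracting $\sqrt{2\gamma}B$ from $y$ turns (1) into an ordinary differential equation. Its flow $\Phi_t^B$ is global because $DU$ is bounded. The flow is smooth jointly in the initial point and in $B\in C([0,t];V)$.

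Represent a perturbation of $g$ by $a=\delta g\,g^{-1}\in\mathfrak g$. The linearized equations are
$$\dot a=\mathrm{Ad}_g(\delta y+\nabla^2K\,\delta z),\qquad\tfrac{\mathrm d}{\mathrm dt}(\delta y+\delta z)=-\gamma\,\delta y-(\mathrm{Ad}_g^{-1}a)DU,\tag{7}$$
where the last term differentiates the $\mathfrak g$-valued function $DU$. Since $p\le2$, the coefficients and all their derivatives are bounded. Gronwall's inequality then bounds every derivative of the flow on bounded time intervals, uniformly in the initial point and in $B$.

Hence $P_t\mathcal C\subset\mathcal C$ and $\partial_tP_tu=\mathcal LP_tu$. Integration by parts gives the invariance of $\nu_*$ and (3). It also shows that $P_t^*$ is $P_t$ conjugated by the flip $(y,z)\mapsto(-y,-z)$.

### B.2 Proof of Lemma 3

Write $\mathfrak g=\mathfrak s\oplus\mathfrak c$, with $\mathfrak s$ semisimple and $\mathfrak c$ the center. Every semisimple Lie algebra has two generators (Kuranishi, 1951), so let $X,Y$ generate $\mathfrak s$. Choose $W\in\mathfrak c$ with $\exp(\mathbb RW)$ dense in $\exp\mathfrak c$.

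The brackets of length at least two in $X+W$ and $Y$ span $[\mathfrak s,\mathfrak s]=\mathfrak s$. These two elements therefore generate $\mathfrak s\oplus\mathbb RW$, whose subgroup is dense. The last claim holds because the closure of a one-parameter subgroup is a torus, and every torus has a dense one-parameter subgroup. ∎

### B.3 Proof of Lemma 4

Suppose a signed measure $\sigma$ annihilates every $E_i^*f=-e^UE_i(e^{-U}f)$. Then $e^U\sigma$ is invariant under right translation by each $\exp(sE_i)$. It is thus invariant under a dense subgroup, and hence under $\mathsf G$. So $\sigma$ is a multiple of $\mu$, and the Hahn–Banach theorem gives the claim. ∎

### B.4 Proof of Theorem 5

Assume that $V$ is topologically generating. By approximation in total variation, we may take the initial density $\rho_0$ in $\mathcal C$. Put $\rho_t=P_t^*\rho_0$. By (3), $t\mapsto\|\nabla_y\rho_t\|$ is square integrable.

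Fix $f$ as in (4), and let $\phi=\sum_iE_i^*f_i$ and $\psi=\langle y,f\rangle$. Both $\nu_t(\phi)$ and $\nu_t(\psi)$ are Lipschitz in $t$, because $\mathcal L\phi,\mathcal L\psi\in L^2(\nu_*)$. The function $\nu_t(\psi)=\nu_*\langle\nabla_y\rho_t,f\rangle$ is also square integrable, so it tends to zero. For each $\varepsilon>0$, (4) now gives
$$\int_t^{t+\varepsilon}\nu_s(\phi)\,\mathrm ds=\nu_t(\psi)-\nu_{t+\varepsilon}(\psi)+\int_t^{t+\varepsilon}\nu_*\langle\nabla_y\rho_s,Tf-\gamma f\rangle\,\mathrm ds\longrightarrow0 .$$
The Lipschitz bound implies $\nu_t(\phi)\to0$. By Lemma 4, $\operatorname{Law}(g_t)\to\mu$ weakly. On a compact space this is convergence in $W_2$.

Conversely, suppose $\exp V$ lies in a proper closed subgroup. Choose a nonconstant smooth $U$ invariant under right translation by that subgroup. Then $D_VU=0$, so $U(g)+K(z)$ is conserved. Start from $\nu_*$ conditioned on
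$$U(g)+K(z)-K(0)\le\tfrac12(\min U+\max U).$$
The position never enters $\{U>\frac12(\min U+\max U)\}$, which is an open set of positive $\mu$-measure. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 6

**Step 1: fast controls produce jumps.** For $g_1\in\mathsf G$ and $y_1\in V$, call the map $(g,y,z)\mapsto(gg_1,y+y_1,z)$ a *jump*. Since $V$ is generating, some $\beta_1\in C_c^\infty((0,1);V)$ steers the equation $\dot g=g\beta_1$ from $e$ to $g_1$. Set
$$\beta(t)=\varepsilon^{-1}\beta_1(t/\varepsilon)+ty_1/\varepsilon,\qquad\sqrt{2\gamma}\,\dot B=\dot\beta+\gamma\beta .$$
In the variables $(g,y-\beta,z)$ and the time $t/\varepsilon$, system (1) is a smooth $O(\varepsilon)$ perturbation of $\dot g=g\beta_1$ with the other variables frozen. Thus $\Phi_\varepsilon^B$ converges to the jump in $C^1$ on compact sets.

**Step 2: reaching a neighborhood of $x_*=(e,0,0)$.** By (2), the convex hull of $D_\perp U(\mathsf G)$ is a neighborhood of zero in $Z$. Choose $t_1$ so large that every $(g,y,z)\in S$ admits a finite representation
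$$z=\sum_j\tau_jD_\perp U(g_j),\qquad\tau_j>0,\qquad\sum_j\tau_j=t_1 .$$
For each $j$, repeat the following $N$ times: jump to $g=g_j$, $y=0$, and flow without noise for time $\tau_j/N$. Finish with a jump to $g=e$, $y=0$. The endpoint is within $O(1/N)$ of $x_*$.

Replace the jumps by the controls of Step 1, shortening one flow interval to keep the total time equal to $t_1$. Wiener measure has full support, so $P_{t_1}(x,O)>0$ for every $x\in S$ and every open $O\ni x_*$. By lower semicontinuity, $\inf_{x\in S}P_{t_1}(x,O)>0$.

**Step 3: some control has a surjective derivative.** The derivative of $B\mapsto\Phi_t^B(x_*)$ in smooth directions has range $\mathrm d\Phi_t^B(\mathcal R)$, where
$$\mathcal R=\operatorname{span}\{(\mathrm d\Phi_s^B)^{-1}\partial_i:\ s\le t,\ i\le r\}\subset T_{x_*}\mathcal X .$$
Choose a time $t_2$ and a control $B^*$ that maximize $\dim\mathcal R$.

Let $\mathcal N\subset T^*\mathcal X$ consist of the covectors whose transport by every flow $\Phi_s^B$, $s\ge0$, annihilates all $\partial_i$. Extending $B^*$ cannot enlarge $\mathcal R$. Hence any covector that annihilates the range at $(t_2,B^*)$ belongs to $\mathcal N$. The set $\mathcal N$ is closed and invariant under the flows, so by Step 1 it is invariant under jumps.

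Write a covector as $\langle\ell,a\rangle+\langle k,\delta y\rangle+\langle n,\delta z\rangle$. Jumps move its base point $g$ arbitrarily and leave $(\ell,k,n)$ unchanged. The equations adjoint to (7) include
$$\dot k=\gamma k-\operatorname{proj}_V\mathrm{Ad}_g^{-1}\ell,\qquad\dot\ell=\mathrm{Ad}_gD\big((k+n)U\big).$$

On $\mathcal N$ we have $k=0$. The first equation and jump invariance then give $\ell\perp\mathrm{Ad}_gV$ for all $g$. These subspaces span an ideal containing $V$, which must be $\mathfrak g$. So $\ell=0$ on $\mathcal N$. The second equation now shows that $nU$ is constant, and (2) gives $n=0$. The derivative at $(t_2,B^*)$ is therefore surjective.

**Step 4: minorization.** Choose $\dim\mathcal X$ smooth paths $\beta_j$, orthonormal in the Cameron–Martin space, on whose span this derivative is invertible. Decompose Brownian motion as $B=B'+\sum_j\eta_j\beta_j$, where $\eta$ is a standard Gaussian vector independent of $B'$. This decomposition is continuous in $B$ because the $\beta_j$ are smooth.

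Apply the inverse function theorem in $\eta$, with $(x,B')$ as parameters. For $x$ in a neighborhood $O$ of $x_*$ and $B'$ in a set of positive probability, the conditional law of $\Phi_{t_2}^B(x)$ dominates a fixed multiple of volume on a fixed ball. Combining this with Step 2 proves the lemma with $t_0=t_1+t_2$. ∎

### C.2 Proof of Lemma 7

Let $X_j$ be an orthonormal basis of $Z$. Apply Lemma 4 to each function $X_jX_kU-\mu(X_jX_kU)$, obtaining approximations $\sum_iE_i^*f_i^{jk}$. Put
$$f_i(g,z)=\sum_{j,k}b_jb_kf_i^{jk}(g).$$
If the approximations are accurate enough, (5) gives the pointwise inequality
$$b(bU)-\sum_iE_i^*f_i\ge q|b|^2/2.\tag{8}$$

Let $\theta(y_i)=\exp(1/2)\sin y_i$. This function is bounded, with $\Pi\theta=0$ and $\Pi(y_i\theta)=\Pi\theta'=1$. Define
$$\Psi_0=\omega^{-3}\,bU+\omega^{-2}\sum_i\theta(y_i)f_i .$$
Differentiating, we find
$$\begin{aligned}T\Psi_0={}&\omega^{-2}b(bU)+\omega^{-3}\langle y,D(bU)\rangle-\langle D_\perp U,\nabla_z(\omega^{-3}bU)\rangle\\&+\omega^{-2}\sum_i\big[\theta(y_i)\langle y+\omega b,Df_i\rangle-\theta'(y_i)(E_iU)f_i\big]\\&-\sum_i\theta(y_i)\langle D_\perp U,\nabla_z(\omega^{-2}f_i)\rangle .\end{aligned}$$
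In particular,
$$|\Psi_0|+|\nabla_y\Psi_0|\le C/\omega,\qquad|T\Psi_0|\le C(1+|y|)/\omega.\tag{9}$$
Averaging over $y$ and using (8), we obtain for some $R_0$
$$\Pi T\Psi_0=\omega^{-2}\Big[b(bU)-\sum_iE_i^*f_i+O\big((1+|z|)^{-1}\big)\Big]\ge\frac q{4\omega^2}-C\mathbf 1_{\{|z|\le R_0\}}.\tag{10}$$

Write $u=\Pi u+u^\perp$, and set $A=\|\Pi u/\omega\|$ and $d=\|\nabla_yu\|$. The Gaussian Poincaré inequality gives $\|u^\perp\|\le d$. Integration by parts gives $\||y|u^\perp\|^2\le4d^2+2r\|u^\perp\|^2$. Thus $\|(1+|y|)u^\perp\|\le Cd$.

Expanding $u^2$ and applying (9) and (10) yields
$$\nu_*(u^2T\Psi_0)\ge\tfrac q4A^2-C\|\mathbf 1_{\{|z|\le R_0\}}\Pi u\|^2-CAd-Cd^2 .$$
Let $S=\{|y|\le1,\ |z|\le R_0\}$. Since $\Pi u$ does not depend on $y$,
$$\|\mathbf 1_{\{|z|\le R_0\}}\Pi u\|\le C\|\mathbf 1_S\Pi u\|\le C\|u\mathbf 1_S\|+Cd .$$

Integration by parts also gives
$$-2\nu_*(\Psi_0u\,\mathcal Lu)=\nu_*(u^2T\Psi_0)+2\gamma\nu_*(\Psi_0|\nabla_yu|^2)+2\gamma\nu_*(u\langle\nabla_y\Psi_0,\nabla_yu\rangle).$$
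The last two terms are $O(d^2+Ad)$ by (9). By Young's inequality, the right side is at least $\frac q8A^2-C\|u\mathbf 1_S\|^2-Cd^2$. Since $\|u/\omega\|^2\le A^2+d^2$, the choice $\Psi=8\Psi_0/q$ proves (6). ∎

### C.3 Proof of Theorem 8

Let $u\in\mathcal C$ and $u_t=P_tu$. Choose a smooth compactly supported function $\zeta\ge0$ of $H$ with $\nu_*(\zeta)=1$. Enlarge the set $S$ of Lemma 7 to contain its support, and take $t_0,\delta,\varphi$ from Lemma 6.

Put $m_t=\nu_*(\zeta u_t)$ and $\tilde u_t=u_t-m_t$. Since $T\zeta=0$,
$$|\dot m_t|=\gamma|\nu_*\langle\nabla_y\zeta,\nabla_yu_t\rangle|\le C\|\nabla_yu_t\|.\tag{11}$$
Cauchy–Schwarz also gives $\|\tilde u_t\|^2\le C\operatorname{Var}(u_t)$.

**The local estimate.** For $x\in S$, the variance of $u_t$ under $P_{t_0}(x,\cdot)$ is at least $\delta\,(u_{t+t_0}(x)-\varphi(u_t))^2$. Integrating against $\nu_*$ gives
$$\delta\|(u_{t+t_0}-\varphi(u_t))\mathbf 1_S\|^2\le\operatorname{Var}(u_t)-\operatorname{Var}(u_{t+t_0}).$$
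Because $\zeta$ is supported in $S$, replacing $\varphi(u_t)$ by $m_{t+t_0}$ costs only a constant factor. Integration in time yields
$$\int_{t_0}^\infty\|\tilde u_t\mathbf 1_S\|^2\,\mathrm dt\le C\operatorname{Var}(u).\tag{12}$$

**The weighted estimate.** Apply (6) to $\tilde u_t$, using
$$-2\nu_*(\Psi\tilde u_t\mathcal L\tilde u_t)=-\tfrac{\mathrm d}{\mathrm dt}\nu_*(\Psi\tilde u_t^2)-2\dot m_t\,\nu_*(\Psi\tilde u_t).$$
By (11), the last term is at most $\frac12\|\tilde u_t/\omega\|^2+C\|\nabla_yu_t\|^2$. Integrating in time and using (3), (12) and the boundedness of $\Psi$, we get
$$\int_{t_0}^\infty\|\tilde u_t/\omega\|^2\,\mathrm dt\le C_1\operatorname{Var}(u).\tag{13}$$

**Part 1.** Suppose $0\le u\le1$, so that $|\tilde u_t|\le1$. For $R\ge1$,
$$\operatorname{Var}(u_t)\le2R^{2p-2}\|\tilde u_t/\omega\|^2+\nu_*(|z|>R).$$
Average this over $[t_0,t_0+\tau]$ with $\tau=4C_1R^{2p-2}$. The variance is nonincreasing, so (13) gives
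$$\operatorname{Var}(u_{t_0+\tau})\le\tfrac12\operatorname{Var}(u)+\nu_*(|z|>R).$$
Iteration yields
$$\operatorname{Var}(u_t)\le C\exp(-ctR^{2-2p})+C\exp(-cR^p).$$
For $t\ge1$, the choice $R=t^{1/(3p-2)}$ gives $\operatorname{Var}(u_t)\le Ce^{-ct^\alpha}$. Part 1 follows from
$$|\nu_t(u)-\nu_*(u)|^2\le\chi^2(\nu_0\|\nu_*)\operatorname{Var}(u_t)$$
by taking the supremum over $u$.

**Part 2.** If $p=1$, then $\omega=1$ and no truncation is needed. Inequality (13) gives $\operatorname{Var}(u_{t_0+2C_1})\le\frac12\operatorname{Var}(u)$ for all $u\in\mathcal C$. So $P_t$ and its adjoint decay exponentially on mean-zero functions in $L^2(\nu_*)$.

**Part 3.** It suffices to show that $P_1(x,\cdot)$ has a bounded density with respect to $\nu_*$. We use the theorem of Hörmander (1967): an operator $Y_0-\sum_iY_i^2$ is hypoelliptic if the vector fields and their iterated brackets span every tangent space.

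For $\partial_t-\mathcal L^*$, the drift is $Y_0=\partial_t+T+\gamma\langle y,\nabla_y\rangle$, and $[\partial_i,Y_0]=E_i+\gamma\partial_i$. The brackets therefore contain every left-invariant field. Bracketing such fields $X_1,\dots,X_j$ with $Y_0$ produces the $z$-component $-X_1\cdots X_jD_\perp U$. If $n\in Z$ is orthogonal to all these components at one point, the analytic function $nU$ is constant, so $n=0$ by (2). The spanning condition follows.

The density $\rho_t$ of $P_t(x,\cdot)$, extended by zero to $t<0$, is thus smooth away from $(0,x)$. Choose $\vartheta\in C_c^\infty((-1,1)\times\mathcal X)$ equal to one near $(0,x)$. Then
$$(\partial_t-\mathcal L^*)(\vartheta\rho)=\delta_{(0,x)}+\psi,\qquad\psi\in C_c^\infty .$$
Testing against $P_{1-t}u$ gives
$$|P_1u(x)|=\Big|\int_0^1\nu_*(\psi_tP_{1-t}u)\,\mathrm dt\Big|\le\|\psi\|_\infty\,\nu_*(|u|),$$
which is the required density bound. ∎

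### C.4 Proof of Theorem 9

**The potential.** Fix a unit vector $b_0\perp V$. It is not central, since otherwise $V$ would lie in the proper ideal $b_0^\perp$. For small $\delta>0$, the closed set
$$\Omega=\{g:|\mathrm{Ad}_gb_0-b_0|\le4\delta\}$$
is therefore not all of $\mathsf G$. Let $U\ne0$ be smooth and supported in a small ball disjoint from $\Omega$. Every curve $g\exp(sX)$ with $X\ne0$ leaves that ball. Hence $XU\not\equiv0$, and $Z=V^\perp$.

**A conserved test function.** Choose a smooth $\Theta:\mathfrak g\to[0,1]$ that equals one for $|X|\le\delta$ and vanishes for $|X|\ge2\delta$. For large $R$, define
$$\sigma=\frac{y+v(z)}{|v(Rb_0)|},\qquad f=\Theta(z-Rb_0)\,\Theta(\sigma-b_0)\,\Theta(\mathrm{Ad}_g\sigma-b_0).$$
The support of $f$ is compact, and on it $g\in\Omega$, so $DU=0$. There $T$ leaves $y$ and $z$ fixed. It also leaves $\mathrm{Ad}_g\sigma$ fixed, because $\sigma$ is parallel to the velocity. Thus $Tf=0$.

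We have $|\nabla_yf|\le CR^{1-p}\Theta(z-Rb_0)$. Moreover, $f=\Theta(z-Rb_0)$ when $(g,y)$ lies in a fixed small neighborhood of $(e,0)$. Consequently,
$$\|\nabla_yf\|^2\le CR^{2-2p}\|f\|^2,\qquad\|f\|^2\ge e^{-CR^p}.\tag{14}$$

**The probability of feeling no force.** For $\lambda>0$, let
$$u_t(x)=\mathbb E_x\exp\Big(-\lambda\int_0^t|DU(g_s)|^2\,\mathrm ds\Big).$$
This function is smooth and positive, and it solves $\partial_tu_t=\mathcal Lu_t-\lambda|DU|^2u_t$. Since $Tf=0$ and $f\,DU=0$,
$$\tfrac{\mathrm d}{\mathrm dt}\nu_*(f^2\log u_t)=\gamma\,\nu_*\big(f^2|\nabla_y\log u_t|^2-2f\langle\nabla_yf,\nabla_y\log u_t\rangle\big)\ge-\gamma\|\nabla_yf\|^2 .$$
Jensen's inequality and (14) give
$$\nu_*(u_t)\ge\nu_*(f^2u_t)\ge\exp(-CR^p-CtR^{2-2p}).$$
Let $\lambda\to\infty$, and take $R$ to be a large constant times $t^{1/(3p-2)}$. The stationary process then satisfies
$$\pi_t:=\mathbb P(z_t=z_0)\ge e^{-Ct^\alpha}.$$

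**The initial law.** For $n\in Z$, consider the stationary covariance
$$\mathbb E\cos\langle n,z_t-z_0\rangle-|\nu_*(e^{i\langle n,z\rangle})|^2 .$$
Its average over $n\sim\mathcal N(0,NI_Z)$ tends to $\pi_t$ as $N\to\infty$, because the $z$-marginal of $\nu_*$ has no atoms. Hence for some $n$, one of the functions $\phi=\cos\langle n,z\rangle$ and $\phi=\sin\langle n,z\rangle$ has $\operatorname{Cov}(\phi(z_0),\phi(z_t))\ge\pi_t/4$.

The initial density $1+\frac12(\phi-\nu_*(\phi))$ lies in $[0,2]$ and gives $\nu_t(\phi)-\nu_*(\phi)\ge\pi_t/8$. Thus $\operatorname{TV}(\nu_t,\nu_*)\ge\pi_t/16$. ∎

## Appendix D. Proofs for Section 5

For $p=1$ the function $K$ is $1$-Lipschitz. Translations by bounded vectors are therefore uniformly bounded operators on $L^2(\kappa)$, a fact we use repeatedly.

### D.1 Proof of Lemma 10

Fix $w$ and put $\Gamma(y)=\exp(h(y+w))$. Let $\Sigma$ be the group generated by the elements $\Gamma(y)^{-1}\Gamma(y')$. Let $\mathfrak h$ be the span of the tangent vectors at $t=0$ of the curves
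$$t\mapsto\sigma\,\Gamma(y)^{-1}\Gamma(y+tE_i)\,\sigma^{-1},\qquad\sigma\in\Sigma,\ y\in V,\ i\le r.\tag{15}$$
This space is invariant under $\mathrm{Ad}\,\Sigma$. Differentiating that invariance along the curves (15) shows that $\mathfrak h$ is a subalgebra.

For $\sigma=e$ the tangent vector is $hJ_XE_i$, where
$$X=h(y+w),\qquad J_X=\int_0^1e^{-t\operatorname{ad}_X}\,\mathrm dt .$$
The operator $J_X$ has norm at most one and fixes $X$. Taking $y=NE_i$ gives
$$J_XE_i=E_i+(w-J_Xw)/N\longrightarrow E_i\qquad(N\to\infty).$$
Thus $\mathfrak h\supset V$, and so $\mathfrak h=\mathfrak g$.

Multiply together $\dim\mathsf G$ curves of the form (15) with independent tangent vectors. This shows that some word
$$\Gamma(y_1)^{-1}\Gamma(y_2)\cdots\Gamma(y_{2j-1})^{-1}\Gamma(y_{2j})$$
is a submersion at some point. With independent Gaussian arguments, its law dominates a multiple of Haar measure near $e$, locally uniformly in $w$. Since $\mathsf G$ is compact and connected, a convolution power of this law dominates $c\,\mathrm dg$ everywhere.

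The corresponding operator is a power of $\mathsf R_w^*\mathsf R_w$, and its norm on mean-zero functions is at most $1-c$. Compactness of $\{|w|\le1\}$ finishes the proof. ∎

### D.2 Proof of Lemma 11

The case $Z=\{0\}$ is trivial, so let $d=\dim Z\ge1$. Denote the double integral by $I$. Let $\Delta=2s(g)-2s(g')$, with $g,g'$ independent and Haar distributed. The triangle inequality gives
$$\mathbb E\|\phi(\cdot+\Delta)-\phi\|_{L^2(\kappa)}^2\le CI .$$
It gives the same bound for a sum of $d$ independent copies of $\Delta$.

By (2), the ranges of the differentials of $s$ span $Z$. Hence $(g_1,\dots,g_d)\mapsto\sum_j2s(g_j)$ is a submersion somewhere, and its law dominates a multiple of Lebesgue measure on a ball. The sum of $d$ copies of $\Delta$ is the difference of two independent such variables. Its law therefore dominates a multiple of Lebesgue measure on a ball $\{|a|\le\varrho\}$, and
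$$\int_{|a|\le\varrho}\|\phi(\cdot+a)-\phi\|_{L^2(\kappa)}^2\,\mathrm da\le CI .$$

Let $\eta$ be a smooth probability density supported in that ball. Since $\int\nabla\eta=0$,
$$\|\phi-\phi*\eta\|_{L^2(\kappa)}^2+\|\nabla(\phi*\eta)\|_{L^2(\kappa)}^2\le CI .$$
Every log-concave probability measure satisfies a Poincaré inequality (Bobkov, 1999). Applying the one for $\kappa$ to $\phi*\eta$ proves the lemma. ∎

### D.3 Proof of Theorem 12

Write the transition operator as $Q=\mathsf O\mathsf M$, where $\mathsf O$ is the refreshment and $\mathsf M$ is the Metropolis step. Let $u\in L^2(\nu_*)$ have mean zero, and put
$$u_j=Q^ju,\qquad\varepsilon^2=\|u\|^2-\|u_3\|^2 .$$
We show that $\|u\|\le C\varepsilon$. Both $\mathsf O$ and $\mathsf M$ are contractions, so each of the six steps from $u$ to $u_3$ lowers the squared norm by at most $\varepsilon^2$.

**Removing the dependence on $y$.** The Ornstein–Uhlenbeck step satisfies
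$$\|f\|^2-\|\mathsf Of\|^2\ge(1-e^{-2\gamma h})\|f-\Pi f\|^2 .$$
The functions $f_j=\Pi\mathsf Mu_{j-1}$ depend only on $(g,z)$, and this inequality gives
$$\|\mathsf Mu_{j-1}-f_j\|+\|u_j-f_j\|\le C\varepsilon,\qquad j=1,2,3.\tag{16}$$

**Removing the dependence on $g$.** Let $\Lambda$ be the leapfrog map and $\mathsf a$ the acceptance probability. The loss of squared norm in a Metropolis step is its mean conditional variance. Hence, for $j=1,2$,
$$\nu_*\big(\mathsf a\,(u_j\circ\Lambda-\mathsf Mu_j)^2\big)\le\varepsilon^2 .$$
The measure $\mathsf a\nu_*$ has density proportional to $\min\{e^{-H},e^{-H\circ\Lambda}\}$. Both it and its image under $\Lambda$ are dominated by $\nu_*$. So (16) gives
$$\nu_*\big(\mathsf a\,(f_j\circ\Lambda-f_{j+1})^2\big)\le C\varepsilon^2 .$$

Change variables to the state $(g,y',z')$ after the first half kick. Since $DU$ is bounded and $K$ is Lipschitz, the density of $\mathsf a\nu_*$ is at least $c\,e^{-|y'|^2-K(z')}$. Set $f_j^\pm(g,z)=f_j(g,z\pm s(g))$. With $y\sim\mathcal N(0,I_V/2)$, we obtain
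$$\mathbb E\iint\big|f_j^-\big(g\exp(h(y+v(z))),z\big)-f_{j+1}^+(g,z)\big|^2\,\mathrm dg\,\kappa(\mathrm dz)\le C\varepsilon^2.\tag{17}$$

Let $\lambda<1$ be the supremum in Lemma 10. For $|w|\le1$ and $F,F'\in L^2(\mathrm dg)$, expanding the square gives
$$\mathbb E\int\big|F\big(g\exp(h(y+w))\big)-F'(g)\big|^2\,\mathrm dg\ge(1-\lambda)\big(\operatorname{Var}_{\mathrm dg}F+\operatorname{Var}_{\mathrm dg}F'\big).$$
This applies to (17) for each $z$, because $|v(z)|\le1$. Taking $j=1$ and $j=2$ shows that $f_2^+$ and $f_2^-$ lie within $C\varepsilon$, in $L^2(\mathrm dg\otimes\kappa)$, of their Haar averages $\phi^+(z)$ and $\phi^-(z)$.

**Removing the dependence on $z$.** The identity $f_2^-(g,z+2s(g))=f_2^+(g,z)$ now gives
$$\iint|\phi^-(z+2s(g))-\phi^+(z)|^2\,\mathrm dg\,\kappa(\mathrm dz)\le C\varepsilon^2 .$$
By Lemma 11, $\phi^-$ is within $C\varepsilon$ of a constant. So are $f_2^-$, $f_2$ and, by (16), $u_2$. Since $u_2$ has mean zero,
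$$\|u\|^2\le\|u_2\|^2+\varepsilon^2\le C\varepsilon^2 .$$
Thus $\|Q^3u\|^2\le(1-1/C)\|u\|^2$ on mean-zero functions. The adjoint has the same norm, and iterating it proves the $\chi^2$ bound. ∎
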